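\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}[thm]{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Markovian Switching of Mutation Rates Can Approximate\\ Arbitrary Game Dynamics in Large, Globally Stable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With symmetric payoffs and uniform mutation at a constant rate, the selection-mutation equation is a gradient system. It is shown that switching the rate removes this restriction on the dynamics. Fix two distinct positive mutation rates, an irreducible Markov chain that switches between them, and a smooth payoff function on finitely many types. A large symmetric game is constructed that has a globally stable fixed point at every constant rate in a prescribed compact range of positive rates. Under switching, on a globally attracting set and a slow time scale, nearly the whole population approximately follows the replicator dynamic of the prescribed payoffs. The game can be chosen so that the type that prevails at all these constant rates nearly vanishes, while the long-run distribution of the other prescribed types approximates any given law. It can also be chosen so that every ergodic invariant measure has a positive Lyapunov exponent. The same results hold for the replicator-mutator dynamic on undirected coordination networks when selection, mutation and switching are scaled by a common small factor.
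\end{abstract}

\section{Introduction}

Nowak, Komarova, and Niyogi \cite{NKN} used the replicator-mutator dynamic to describe the evolution of language, and Olfati-Saber \cite{OS} applied it to social networks. The nodes are behaviors, the edges record how well two behaviors interact, and one global parameter sets how often agents change their behavior. The bifurcations in this parameter are understood for two nodes \cite{KL}, and directed networks can have limit cycles \cite{PCL}. Vlasic \cite{V} modeled the environment by letting a Markov chain switch the mutation parameter. For two nodes, he reported that most initial conditions then favor the type he calls dominated. His paper points to the difficulty of a general number of nodes and leaves open the description of the invariant measure.

The natural place to look for a general theory is an undirected network under weak selection. The dynamic is then close to the classical selection-mutation equation with symmetric fitnesses and uniform mutation, which Hofbauer \cite{H} proved to be a gradient system. Suppose also that every constant rate in a wide range leads to a single fixed point, at which the same type makes up almost all of the population. One would expect a slightly fluctuating rate to keep the population near these fixed points.

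This paper shows that the expectation fails for every two-state switching law, however close the two mutation rates are. Networks of the kind just described can approximate the replicator dynamic of any smooth payoff function, which need not be symmetric or linear (Theorem \ref{main}). The prevailing type can be nearly eliminated and replaced by any prescribed distribution of other types, from every initial condition (Theorem \ref{law}). The dynamic can also be chaotic, in the sense that two populations exposed to the same environment fail to synchronize (Theorem \ref{chaos}). The networks are large and depend on the switching law and the target. For the classical equation the law is used as given. For the model of \cite{V}, the mutation and switching rates are multiplied by any sufficiently small common factor.

The main device is a pair of rare types that interact very badly with each other. At a constant mutation rate, such a pair exerts a gradient force on the rest of the population. Under switching, a strict Cauchy--Schwarz inequality shows that the force has a non-gradient part, and we prove that sums of these forces are dense among all payoff functions. The pair has the form of the antithetic motif of \cite{BGK}. Other ingredients also have precedents: currents driven by fluctuating potentials \cite{R}, species that benefit from variance \cite{AM}, copies of a type used to reweight uniform mutation \cite{ATOTN}, perturbed test functions \cite{Ku}, and stretching by isotropic random flows \cite{BH}.

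Two lines of earlier work are closest. Smale \cite{S}, Kozlov and Vakulenko \cite{KV}, and Andrade, Frongillo, and Piliouras \cite{AFP} proved universality for competitive, Lotka--Volterra, and replicator systems, and chaos was observed numerically in a language model in \cite{MN}. These works build asymmetry into the interactions or the mutations. Separately, switching between stable linear systems can cause instability \cite{BLMZ,LMR}, and switching the coefficients of two competitors can reverse the winner \cite{BL}. Here the payoffs are symmetric and never change, and the environment acts through one number shared by all types.

\subsection{Preliminary on Switched Systems}\label{prelim}

Let $r(t)$ be a Markov chain on $\{1,2\}$ with rates $q_{12},q_{21}>0$. A smooth equation $\dot x=X(x,r(t))$ on a compact invariant set defines a Feller process with generator
$$Lf(x,i)=X(x,i)\cdot\nabla f(x,i)+q_{ij}\big(f(x,j)-f(x,i)\big),\qquad j=3-i.$$
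If $f(x,1)-f(x,2)$ is bounded, the martingale in Dynkin's formula is almost surely $o(t)$. Almost surely, every limit point of the occupation measures of the process is an invariant measure (see \cite{B}). Distances between laws are Prokhorov distances, and vector fields are identified with first-order operators.

\begin{de}
An equation is \textbf{contracting} if it leaves a compact convex set invariant and, for some norm and some $c>0$, its Jacobian has logarithmic norm at most $-c$ on that set.
\end{de}

For the maximum norm, the logarithmic norm of $(m_{ij})$ is $\max_i(m_{ii}+\sum_{j\ne i}|m_{ij}|)$. For the $\ell^1$ norm, columns replace rows. A triangular system of contracting equations is contracting in a weighted sum of the norms.

Solutions of a contracting equation driven by the same path approach each other at rate $c$. Take $r$ stationary on $\R$ and let the starting time tend to $-\infty$. This gives a unique \textbf{stationary solution}, which is ergodic. It depends smoothly on parameters, each derivative being the bounded solution of the differentiated equation. Stationary expectations are written $\av{\cdot}$. Coupling two copies of $r$ shows that the semigroup satisfies $P_tf\to\av f$ uniformly and exponentially fast for Lipschitz $f$.

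A trajectory is \textbf{complete} if it stays in the state space for all $t\in\R$. Complete trajectories will be estimated by the following observation: if $f$ is bounded on $\R$ and $\dot f\le-c<0$ whenever $f\ge a$, then $f\le a$ at all times.

\section{Results}

\subsection{Replicator-Mutator Dynamic on Undirected Networks}

Number the nodes $0,\dots,n-1$, and let $x$ be the vector of their frequencies. The model of \cite{V} has payoffs $b_{ii}=1$ and $0\le b_{ij}<1$ for $i\ne j$, and reads
\begin{equation}\label{RM}
\dot x_i=\sum_jP_{ji}\,x_j(Bx)_j-x_i\,x\cdot Bx,\qquad P_{ii}=1-\mu,\quad P_{ij}=\frac{\mu b_{ij}}{\sum_{k\ne i}b_{ik}}\ \ (i\ne j).
\end{equation}
A \textbf{network} will be specified by a symmetric matrix $C=(c_{ij})$ of nonnegative costs with zero diagonal. For small $\theta>0$, put $b_{ij}=1-\theta c_{ij}-\theta^2$ for $i\ne j$, replace $\mu$ by $\theta\mu$, and measure time in units of $1/\theta$. Equation \eqref{RM} becomes
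\begin{equation}\label{SM}
\dot x_i=x_i\big(x\cdot Cx-(Cx)_i\big)+\frac{\mu}{n-1}(1-nx_i)+\theta\,\mathcal E_i(x,\mu,\theta).
\end{equation}
Here $\mathcal E$ is smooth up to $\theta=0$, affine in $\mu$, and equivariant under the permutations that preserve $C$. At $\theta=0$ this is the classical selection-mutation equation (compare \cite{BBA}). For constant $\mu$ it has the Lyapunov function $-\frac12x\cdot Cx+\frac{\mu}{n-1}\sum\log x_i$ \cite{H}.

A network is said to have a property if, for some $\theta_0>0$, Equation \eqref{SM} has it for every $\theta\in[0,\theta_0]$. Thus each theorem covers both models.

\subsection{Markovian Switching of the Mutation Rate}

Throughout, fix any $q_{12},q_{21}>0$, any positive $\mu_1\ne\mu_2$, and any interval $I=[\mu_-,\mu_+]\subset(0,\infty)$ containing $\mu_1$ and $\mu_2$. The \textbf{switched dynamic} is Equation \eqref{SM} with $\mu=\mu_{r(t)}$. For $\theta>0$, this is Equation \eqref{RM} with mutation parameters $\theta\mu_i$ and switching rates $\theta q_{ij}$.

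\begin{de}
A network is \textbf{$\eta$-stable} if, for every constant $\mu\in I$, it has a globally asymptotically stable fixed point with $x_0>1-\eta$. A \textbf{trapping set} is a compact set that is forward invariant for the switched dynamic and attracts all trajectories, uniformly in the initial condition and the path of $r$.
\end{de}

A trapping set carries every invariant measure. To describe the target, let $d\ge1$, and let $\Delta$ be the simplex with coordinates $z_0,\dots,z_d$ and vertices $e_0,\dots,e_d$. For a smooth payoff function $F:\Delta\to\R^{d+1}$, define
$$R_F(z)_k=z_k\big(F_k(z)-z\cdot F(z)\big),\qquad U(z)_k=1-(d+1)z_k,\qquad Z(z)=z_0(e_0-z).$$
Every smooth vector field tangent to the faces of $\Delta$ has the form $R_F$. For $m,\sigma\ge0$, consider the Stratonovich equation
\begin{equation}\label{target}
dz=\big(R_F(z)+mU(z)\big)dt+\sigma Z(z)\circ dW,\qquad\text{with generator}\quad \cL=R_F+mU+\tfrac{\sigma^2}{2}Z^2.
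\end{equation}
This is the replicator dynamic of $F$, with optional mutation and optional Fudenberg--Harris shocks \cite{FH} to type $0$.

\begin{thm}\label{main}
For all $d,F,m,\sigma$ as above and all $\eta\in(0,1)$, there exist an $\eta$-stable network, a trapping set $\cK$ on which $G:=x_0+\dots+x_d>1-\eta$, and a number $\tau>0$, such that $z=(x_0,\dots,x_d)/G$ has the following properties under the switched dynamic.
\begin{enumerate}
\item For every initial condition in $\cK\times\{1,2\}$, the law of $(z(\tau t))_{t\ge0}$ on $C([0,\infty),\Delta)$ is within $\eta$ of the law of the solution of \eqref{target} started at $z(0)$.
\item Under every invariant measure, the law of $z$ is within $\eta$ of an invariant measure of \eqref{target}.
\end{enumerate}
\end{thm}

\begin{thm}\label{law}
Let $\nu$ be any probability measure on the face $\{z_0=0\}$ of $\Delta$, and let $\eta\in(0,1)$. There is an $\eta$-stable network such that, under every invariant measure of the switched dynamic, the law of $(x_0,\dots,x_d)$ is within $\eta$ of $\nu$. From every initial condition, almost surely, the same holds for every limit point of the occupation measures.
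\end{thm}

For $d=1$ this is a reversal of selection: type $0$ prevails at every constant rate in $I$, and type $1$ prevails under switching. In the next statement, $\Phi_t$ is the random flow of the switched dynamic.

\begin{thm}\label{chaos}
For every $\eta\in(0,1)$ there exist an $\eta$-stable network, a trapping set $\cK$, and $\lambda_0>0$ such that, for every initial condition $(x,i)\in\cK\times\{1,2\}$,
$$\liminf_{t\to\infty}\frac1t\log\|D\Phi_t(x)\|\ge\lambda_0\quad\text{almost surely.}$$
In particular, every ergodic invariant measure has a positive Lyapunov exponent. Moreover, there are points $x'$ arbitrarily close to $x$ for which $\liminf_{t\to\infty} t^{-1}\int_0^t|\Phi_s(x)-\Phi_s(x')|\,ds\ge\lambda_0$ almost surely.
\end{thm}

\subsection{The Network}\label{network}

The network has three parts. The \textbf{core} consists of the types $0,\dots,d$. Two large \textbf{cliques} absorb most mutants and give type $0$ an advantage that vanishes on average under switching. A fixed number of \textbf{pairs} supply the payoff function.

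The cliques are calibrated first. Let $1/\delta$ be a large integer, and set
$$\kappa_1=\delta^{-1}-1,\qquad\kappa_2=1,\qquad g(\xi)=\frac1{1+\delta\xi_1+\delta\xi_2},\qquad\Xi=\big[\tfrac12\sqrt{\mu_-},\,2\sqrt{\mu_+}\big]^2.$$
We require $1/\delta\ge256(2\mu_++3)$, and $g\ge\max(3/4,1-\eta/2)$ on $\Xi$. The rescaled sizes of the cliques will nearly solve
\begin{equation}\label{clique}
\dot\xi_j=\kappa_j\big(\mu/g-g\xi_j^2\big),\qquad j=1,2.
\end{equation}
For $\mu\in I$, this field points strictly into $\Xi$. In the coordinates $\log\xi$, denote it by $\Gamma$. Its Jacobian has entries
$$\partial_i\Gamma_j=-\kappa_j\Big(\frac{\mu}{g\xi_j}+g\xi_j\Big)\big(1_{i=j}-\delta g\xi_i\big).$$
Since $\delta g(\xi_1+\xi_2)=1-g\le1/4$, it is contracting in the maximum norm. For constant $\mu$, its fixed point $\xi^\mu$ satisfies $g\xi_1=g\xi_2=\sqrt\mu$. Let $\mathcal A$ be the generator of \eqref{clique} under switching.

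\begin{lemma}\label{noise}
For small $\delta$ there are real numbers $h_1,h_2$ such that $h(\xi)=\delta g(\xi)(h_1\xi_1+h_2\xi_2)$ satisfies $\av h=0$ and $\min_{\mu\in I}h(\xi^\mu)>0$. Moreover, $\mathcal A\chi=-h$ has a $C^1$ solution with $\av{h\chi}>0$.
\end{lemma}

\begin{proof}
Put $Y_j=g\xi_j$. Stationarity of $\log\xi_j$ gives $\av{\mu/Y_j}=\av{Y_j}$, so
$$2\av{Y_j}-2\av{\sqrt\mu}=\big\langle(Y_j-\sqrt\mu)^2/Y_j\big\rangle.$$
Let $\delta\to0$, so that $g\to1$ and $\kappa_1\to\infty$. If $r$ has not jumped in the last $\kappa_1^{-1/2}$ units of time, then $Y_1-\sqrt\mu=o(1)$. Hence the right side tends to zero for $j=1$. For $j=2$ it stays bounded below, since $\xi_2$ is Lipschitz in time uniformly in $\delta$, while $r(0)\ne r(t)$ has positive probability for each fixed small $t$. Thus $\av{Y_2}>\av{Y_1}$. Take $(h_1,h_2)$ to be any positive multiple of $(\av{Y_2},-\av{Y_1})$. Then $\av h=0$ and $h(\xi^\mu)=\delta(h_1+h_2)\sqrt\mu>0$.

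Both $P_th$ and its gradient decay exponentially, so $\chi=\int_0^\infty P_th\,dt$ is a $C^1$ solution. The identity $\av{\mathcal A\chi^2}=0$ gives
$$2\av{h\chi}=\big\langle q_{r,3-r}\,(\chi(\xi,1)-\chi(\xi,2))^2\big\rangle.$$
Long stays in state $1$ put $(\xi^{\mu_1},1)$ in the support of the invariant measure. If $\av{h\chi}$ were zero, both terms of $\mathcal A\chi$ would vanish at that point. This contradicts $h(\xi^{\mu_1})>0$.
\end{proof}

Fix such $\delta,h_1,h_2$, and define
$$\bar h=\max_j|h_j|,\qquad c_0=\frac{\mu_-}{4\delta^{-2}+8\mu_+},\qquad K=\frac3{\min\big(c_0,\min_\Xi(1-g)\big)}.$$
Next take $\gamma\in(0,1/K]$ and affine functions $a_l,b_l:\Delta\to[0,1]$ for $l=1,\dots,J$. These will be chosen in Section \ref{switching}. Finally, let $N$ be a large multiple of $1/\delta$.

The nodes are the core, $J$ pairs $\{l^+,l^-\}$, and cliques $H_j$ of size $\delta\kappa_jN$. Thus $n=d+1+2J+N$. With $\e=(n-1)^{-1/2}$, the costs are as follows, and all others are zero.
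\begin{center}
\begin{tabular}{l|l}
Edge & Cost\\ \hline
two distinct nodes of $H_j$ & $\kappa_j/\delta$\\
core node $k$ and a node of $H_j$ & $\e(\bar h-1_{k=0}h_j)$\\
$l^\pm$ and any clique node & $\gamma K$\\
$l^+$ and $l^-$ & $\e^{-2}$\\
core node $k$ and $l^+$ & $\gamma a_l(e_k)$\\
core node $k$ and $l^-$ & $\gamma b_l(e_k)$
\end{tabular}
\end{center}
In estimates involving $\e$, implied constants and the constants $c,M>0$ may depend on everything chosen before $N$. The number $\theta_0$ is chosen last, so small that $\theta\mathcal E$ has $C^2$ norm at most $\e^3$ in each coordinate system used below.

\section{Long-Run Behavior}

\subsection{General Behavior}

Every type does best against itself, so it must first be shown that no node outside the core can take over. Let $y_j$ be the total frequency of $H_j$, and put
$$\xi_j=\frac{y_j}{\delta G},\qquad p_l^\pm=\frac{x_{l^\pm}}{\e^2G},\qquad\bar p=\frac{3\mu_+}\gamma.$$
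Define $\cK$ as the set of states that are constant on each clique and satisfy $\xi\in\Xi$ and $0\le p_l^\pm\le\bar p$. On $\cK$, the variables $(z,\xi,p)$ are coordinates, and $1/G=1/g(\xi)+\e^2\sum_l(p_l^++p_l^-)$. Hence $G>1-\eta$ there for large $N$.

Identify a payoff function $F$ with the one-form $\sum F_k\,dz_k$ on $\Delta$, which determines $R_F$. Substitution in \eqref{SM} gives, on $\cK$,
\begin{equation}\label{reduced}
\begin{split}
\dot z&=\e\,h(\xi)Z(z)+\e^2\Big\{\frac\mu gU(z)-\gamma g\sum_l\big(p_l^+R_{da_l}(z)+p_l^-R_{db_l}(z)\big)\Big\}+O(\e^3),\\
\tfrac{d}{dt}\log\xi&=\Gamma+\e\,\psi(\xi,z)+O(\e^2),\qquad\psi_j=\bar h(1-2g)+z_0\big(gh_j-h(\xi)\big),\\
\dot p_l^+&=\mu/g-gp_l^+p_l^--\gamma\big(ga_l(z)+K(1-g)\big)p_l^++O(\e),\\
\dot p_l^-&=\mu/g-gp_l^+p_l^--\gamma\big(gb_l(z)+K(1-g)\big)p_l^-+O(\e).
\end{split}
\end{equation}
The error bounds hold in $C^2$, and remain valid for $\xi$ near $\Xi$. Since $K(1-g)\ge3$, the leading field of each pair points strictly into $[0,\bar p]^2$ and is contracting in the $\ell^1$ norm at rate $3\gamma$.

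\begin{lemma}\label{trap}
For large $N$ and every measurable $\mu:\R\to I$, every complete trajectory of \eqref{SM} lies in $\cK$. Furthermore, $\cK$ is a trapping set.
\end{lemma}

\begin{proof}
Write $\dot x_i=\beta_i+x_i(\Lambda-(Cx)_i)$, where $\beta_i=\e^2\mu(1+O(\e))$ and $\Lambda=x\cdot Cx-n\mu/(n-1)$. Along a complete trajectory all frequencies are bounded away from zero, so the ratios below are bounded.

\emph{Costs.} A clique node satisfies $\dot x_i\ge\e^2\mu_-/2-(\delta^{-2}+2\mu_+)x_i$, so $x_i\ge2c_0\e^2$. It follows that $y_1+y_2\ge c_0$, and that $(Cx)_i\ge c_0$ on the cliques. By the choice of $K$ and $\gamma$, we have $(Cx)_i\ge3\gamma$ outside the core. In the core, $(Cx)_k\le\gamma+2\e\bar h\le2\gamma$. For $i$ outside the core, $\varrho=x_i/G$ therefore satisfies
\begin{equation}\label{ratio}
\dot\varrho\le\frac1G\Big(\beta_i-\varrho\sum_{k=0}^d\beta_k\Big)-\gamma\varrho.
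\end{equation}
Since $d\ge1$, this gives $\varrho\le1$. That is, the largest frequency $x^*$ outside the core is at most $G$.

\emph{Size of the core.} Put $g_0=1/(256(J+1))$. If $G\le3/4$ and $x^*\le g_0$, then $y_1+y_2\ge1/8$ and
$$x\cdot Cx\ge\delta^{-1}(y_1^2+y_2^2-x^*)\ge\frac1{256\delta},\qquad\text{so}\qquad\frac{\dot G}G\ge x\cdot Cx-2\mu_+-2\gamma\ge1.$$
This applies whenever $G\le g_0$, so $G\ge g_0$ at all times. Then \eqref{ratio} gives $x^*=O(\e^2)$. The displayed bound now applies whenever $G\le3/4$, so $G\ge3/4$. Using \eqref{ratio} once more gives $p_l^\pm\le\bar p$.

\emph{The cliques.} For $i,i'\in H_j$,
$$\tfrac d{dt}(x_i-x_{i'})=(x_i-x_{i'})\big(\Lambda-(Cx)_i+\kappa_jx_{i'}/\delta\big)+\theta(\mathcal E_i-\mathcal E_{i'}).$$
By equivariance, the last term is $O(\e^3)|x_i-x_{i'}|$. Thus $|x_i-x_{i'}|/G$ decays at rate at least $\gamma/2$. Being bounded on $\R$, it vanishes. Also, $\xi_j\le1/(3\delta)$ and $\dot\xi_j=\kappa_j(\mu/G-G\xi_j^2)+O(\e)$ with $3/4\le G\le1$, which forces $\xi\in\Xi$.

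Forward invariance of $\cK$ follows from equivariance and the inward pointing fields in \eqref{reduced}. Suppose that attraction were not uniform. Then there would be trajectories at a fixed distance from $\cK$ at times $t_k\to\infty$. Shift these times to zero. Since \eqref{SM} is affine in $\mu$, the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the functions $\mu$ give a complete trajectory that is not in $\cK$, a contradiction.
\end{proof}

\subsection{The Constant Case}

At a constant mutation rate, type $0$ has an advantage of order $\e$. The pairs act only at order $\e^2$ and cannot change the outcome.

\begin{prop}\label{constant}
For any choice of the pairs and all large $N$, the network is $\eta$-stable.
\end{prop}

\begin{proof}
Fix $\mu\in I$; the estimates are uniform in $\mu$. A complete trajectory lies in $\cK$. By contraction it satisfies $|\log\xi-\log\xi^\mu|\le M\e$, so $h(\xi)\ge c$ by Lemma \ref{noise}. From \eqref{reduced},
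$$\dot z_0=z_0(1-z_0)\big(\e h(\xi)+O(\e^2)\big)+\e^2\frac\mu g\big(1-(d+1)z_0\big)+O(\e^3).$$
For $z_0\le1/(2d+2)$, the second term makes this positive. For $1/(2d+2)\le z_0\le1-M\e$, with $M$ large, the first term does. Hence all complete trajectories lie in the region of $\cK$ where $1-z_0\le M\e$ and $|\log\xi-\log\xi^\mu|\le M\e$. This region is convex in the coordinates $\tilde z=(z_1,\dots,z_d)$ and $\tilde w=(\log\xi,p)$. On it, the Jacobian has the form
$$\begin{pmatrix}-\e h(\xi)\,\mathrm{Id}+O(\e^2)&O(\e^2)\\O(1)&T\end{pmatrix},$$
where $T$ has logarithmic norm at most $-c$ in a fixed norm. In the norm $|\tilde z|+\e^{3/2}\|\tilde w\|$, the whole matrix has logarithmic norm at most $-c\e/2$. Therefore any two complete trajectories coincide. The unique complete trajectory is a fixed point. By the compactness argument of Lemma \ref{trap}, it attracts the simplex uniformly, so it is globally asymptotically stable. At this point $x_0=Gz_0\ge1-\eta/2-O(\e)$.
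\end{proof}

\subsection{The Switching Case}\label{switching}

Under switching, the advantage of type $0$ averages to zero and the pairs decide the evolution. We first find the force exerted by one pair. Let $g$ be evaluated along the stationary solution of \eqref{clique}, and put $\bar g=\av g$. In the leading equations for a pair, freeze $(a_l(z),b_l(z))=(a,b)\in[0,1]^2$, and set $p^\pm=s\pm u$. This gives
\begin{equation}\label{pair}
\dot s=\mu/g-g(s^2-u^2)-\gamma(A_+s+A_-u),\qquad\dot u=-\gamma(A_-s+A_+u),
\end{equation}
where $A_+=g(a+b)/2+K(1-g)\ge3$ and $A_-=g(a-b)/2\in[-\frac12,\frac12]$.

For small $\gamma$ the variable $u$ is slow. For constant $u\in\R$, let $s_u\ge\sqrt{u^2+\mu_-}$ be the stationary solution of the contracting equation $\dot s=\mu/g-g(s^2-u^2)$, and define $S(u)=\av{gs_u}/\bar g$. A constant mutation rate would give $S'(u)=u/S(u)$. The construction rests on the failure of this identity.

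\begin{lemma}\label{strict}
We have $|S'|\le1$, and $S'(u)>u/S(u)$ for every $u>0$.
\end{lemma}

\begin{proof}
The derivative $v=\partial_us_u$ is the bounded solution of $\dot v=2g(u-s_uv)$. Hence $|v|\le1$, and $v$ is bounded below by a positive constant when $u>0$. In that case, stationarity of $\log v$ gives $u\av{g/v}=\av{gs_u}=\bar gS(u)$. By the Cauchy--Schwarz inequality,
$$S'(u)=\frac{\av{gv}}{\bar g}\ge\frac{\bar g}{\av{g/v}}=\frac u{S(u)}.$$
Equality would make $v$ constant, hence $s_u$ constant, and hence $\mu/g^2$ constant. This is impossible, because $g$ is continuous in time and $\mu$ jumps.
\end{proof}

Put $k_0=2K(1-\bar g)/\bar g\ge6$. For $|\rho|<1$, let $u_*(\rho)$ be the unique solution of $u=\rho S(u)$. It is smooth in $\rho$, with $u_*(0)=0$ and $u_*'=S/(1-\rho S')>0$.

\begin{lemma}\label{soft}
As $\gamma\to0$, the stationary solution of \eqref{pair} satisfies
$$\av{gp^\pm}\longrightarrow\bar g\big(S(u_*)\pm u_*\big),\qquad u_*=u_*\Big(\frac{b-a}{a+b+k_0}\Big),$$
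in $C^1$ as a function of $(a,b)\in[0,1]^2$.
\end{lemma}

\begin{proof}
In this proof, constants are independent of $\gamma$ and suprema are taken over time. We have $|u|\le s$. Equation \eqref{pair} gives $\sup|u|\le\frac16\sup s$ and $\sup s^2\le\sup u^2+2\mu_+$. Thus $s$ and $u$ are uniformly bounded, and $s\ge\frac12\sqrt{\mu_-}$ for small $\gamma$.

Let $(s',u')$ be a partial derivative in $(a,b)$, and suppose that all derivatives of lower order are uniformly bounded. Then
$$\dot s'=-(2gs+\gamma A_+)s'+(2gu-\gamma A_-)u'+O(1),\qquad\dot u'=-\gamma\big(A_+u'+A_-s'+O(1)\big).$$
Hence $\sup|s'|\le\sup|u'|+O(1)$ and $\sup|u'|\le\frac16\sup|s'|+O(1)$. By induction, the derivatives of each order are uniformly bounded. It therefore suffices to prove pointwise convergence.

Since $\dot u=O(\gamma)$, contraction gives $s(t)=s_{u(0)}(t)+O(\gamma(1+|t|))$. Stationarity of $(u-u_*)^2$ gives $E[(u-u_*)(A_-s+A_+u)]=0$ at each time. Averaging over $[0,T]$, with $T\ge1$, yields
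$$E\Big[(u(0)-u_*)\,\frac1T\int_0^T\big(A_-s_{u(0)}+A_+u(0)\big)dt\Big]=O(\gamma T).$$
For each fixed $u$, the time average of $A_-s_u+A_+u$ converges almost surely to
$$D(u)=\tfrac12\bar g\big((a-b)S(u)+(a+b+k_0)u\big).$$
The convergence is uniform on bounded sets, because $|\partial_us_u|\le1$. Letting $\gamma\to0$ and then $T\to\infty$ shows that $E[(u-u_*)D(u)]\to0$. Since $D(u_*)=0$ and $D'\ge\bar g(k_0-1)/2$, we obtain $u\to u_*$ in $L^2$. Then $s\to s_{u_*}$ in $L^2$ as well.
\end{proof}

By \eqref{reduced}, a pair with affine functions $a,b$ contributes the average payoff $\gamma\,\Omega_\gamma[a,b]$, where
$$\Omega_\gamma[a,b]=-\av{gp^+}\,da-\av{gp^-}\,db$$
and the averages are evaluated at $(a(z),b(z))$. Pairs can only be added to the network, so only sums of these forms are available. The next proposition shows that sums are enough.

\begin{prop}\label{dense}
Every smooth one-form on $\Delta$ is a $C^1$ limit of forms $\gamma\sum_{l=1}^J\Omega_\gamma[a_l,b_l]$ with $\gamma\le1/K$.
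\end{prop}

\begin{proof}
Put $\lambda=a+b+k_0$. By Lemma \ref{soft}, $\Omega_\gamma[a,b]$ converges in $C^1$ to
$$\Omega_0[a,b]=\bar g\big(-S(u_*)\,d\lambda+u_*\,d(b-a)\big),\qquad u_*=u_*\big((b-a)/\lambda\big).$$
Taking $\lfloor c/\gamma\rfloor$ copies of a pair approximates $c\,\Omega_0[a,b]$. So it suffices to show that the closed convex cone $\mathcal C$ generated by the forms $\Omega_0[a,b]$ contains every smooth form.

The choice $a=b$ gives $-2\bar gS(0)\,da$. Hence $\mathcal C$ contains all forms with constant coefficients. Next, let $\lambda$ be any affine function close to the constant $k_0+1$, let $\phi$ be any affine function, and put $\rho_0=1/(2k_0+2)$. Define $a$ and $b$ by
$$a+b=\lambda-k_0,\qquad b-a=\rho_0\lambda+t\phi.$$
For small $|t|$ they are close to $1/4$ and $3/4$, so they are allowed. The argument of $u_*$ is $\rho_0+t\phi/\lambda$. With $u_0=u_*(\rho_0)>0$, Taylor's formula gives, in $C^1$,
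$$\bar g^{-1}\Omega_0[a,b]=(\text{a constant form})-t\,\big(S'(u_0)-\rho_0\big)u_*'(\rho_0)\,\frac{\phi\,d\lambda}\lambda+O(t^2).$$
Since $\rho_0=u_0/S(u_0)$, Lemma \ref{strict} shows that $S'(u_0)-\rho_0>0$. Cancel the constant form, divide by $|t|$, and let $t\to0$ from either side. It follows that $\phi\,d\log\lambda$ belongs to the closed linear space $\mathcal C\cap(-\mathcal C)$.

Now take $\lambda=k_0+1+t\phi_1$ with $\phi_1$ affine, and differentiate repeatedly at $t=0$. The space contains $\phi\,d(\phi_1^j)$ for every $j$. Powers of affine functions span the polynomials, so it contains $\phi\,d\pi$ for every polynomial $\pi$. It then contains $\pi\,d\phi=d(\pi\phi)-\phi\,d\pi$. These forms span all polynomial one-forms, which are dense in $C^1$.
\end{proof}

It remains to justify the averaging. Let $\xi^\circ$ solve \eqref{clique} with $\xi^\circ(0)=\xi(0)$, and write
$$\omega=(\xi^\circ,r),\qquad\log\xi=\log\xi^\circ+\e\zeta,\qquad w=(\zeta,p).$$
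Then $\dot\zeta=D\Gamma\,\zeta+\psi(\xi^\circ,z)+O(\e)$, with $D\Gamma$ evaluated at $\omega$. So $\zeta$ stays in a fixed ball, and \eqref{reduced} takes the form
\begin{equation}\label{slowfast}
\dot z=\e\,h(\xi^\circ)Z(z)+\e^2\mathcal B(z,w,\omega)+O(\e^3),\qquad\dot w=\mathcal D(z,w,\omega)+O(\e).
\end{equation}
Here $\mathcal B$ is the expression in braces in \eqref{reduced}, evaluated at $\xi^\circ$, plus $(\nabla_{\log\xi}h\cdot\zeta)Z$. The next lemma is stated for any system of this form, since it will also be applied to the linearized dynamic.

\begin{lemma}\label{average}
Consider a system \eqref{slowfast} with smooth coefficients and generator $L_\e$, in which $(z,w)$ stays in a fixed compact product set. Suppose that $\dot w=\mathcal D$ is contracting on the second factor, uniformly in the frozen value of $z$. Let $\bar{\mathcal B}(z)$ be the average of $\mathcal B$ along its stationary solution, and put $\bar\cL=\bar{\mathcal B}+\av{h\chi}Z^2$. Then for every smooth $f(z)$ there are $C^1$ functions $f_\e(z,w,\omega)$ such that
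$$f_\e-f\to0\qquad\text{and}\qquad\e^{-2}L_\e f_\e-\bar\cL f\to0\qquad\text{uniformly as }\e\to0.$$
The same holds if $z$ has an additional unbounded coordinate on which neither the system nor $\nabla f$ depends.
\end{lemma}

\begin{proof}
Put $\varphi=\mathcal B\cdot\nabla f+h\chi Z^2f-\bar\cL f$, and let $P_t^z$ be the semigroup of $(w,\omega)$ for $\dot w=\mathcal D$ with $z$ frozen. The stationary mean of $\varphi$ is zero, so $P_T^z\varphi\to0$ uniformly as $T\to\infty$. The function
$$f_\e=f+\e\chi Zf+\e^2\int_0^TP_t^z\varphi\,dt$$
is $C^1$. Since $\mathcal A\chi=-h$, the terms of order $\e$ in $L_\e f_\e$ cancel, leaving $L_\e f_\e=\e^2(\bar\cL f+P_T^z\varphi)+O_T(\e^3)$. Let $T\to\infty$ slowly enough as $\e\to0$. The corrections involve only derivatives of $f$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The law of \eqref{target} depends continuously on $(F,m,\sigma)\in C^1\times\R^2$, uniformly in the starting point. Consequently, limits of invariant measures are invariant. We may thus assume $m,\sigma>0$, and we may replace $F$ by any function sufficiently close in $C^1$.

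Choose $\delta$ as in Section \ref{network}. Multiplying $\cL$ by a positive constant only changes the time scale, so assume $m=\av{\mu/g}$. Scale $(h_1,h_2)$ so that $\av{h\chi}=\sigma^2/2$. For our network, the averaged generator is
$$\bar\cL=R_{\tilde F}+mU+\tfrac{\sigma^2}2Z^2,\qquad\tilde F=\av{\nabla_{\log\xi}h\cdot\zeta}\,dz_0+\gamma\sum_l\Omega_\gamma[a_l,b_l].$$
The first term of $\tilde F$ is smooth. It does not depend on $\gamma$ or on the pairs, because $\psi$ does not. By Proposition \ref{dense}, these can be chosen to make $\tilde F$ arbitrarily close to $F$. So assume $\bar\cL=\cL$.

Let $N\to\infty$, with any admissible $\theta$, and with any initial laws on $\cK\times\{1,2\}$ for which $z(0)$ converges in law. The test functions of Lemma \ref{average} make the processes $z(t/\e^2)$ tight \cite[Chapter 3, Theorems 9.1 and 9.4]{EK}. They also show that every limit solves the martingale problem for $\cL$. This problem is well posed, since \eqref{target} has smooth coefficients, so the processes converge to its solution. Compactness of $\Delta$ gives the first assertion for large $N$. Taking invariant measures as the initial laws gives the second. Lemma \ref{trap} and Proposition \ref{constant} give the remaining claims.
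\end{proof}

\subsection{Invariant Measures}

From now on take $m=\sigma=1$. Direct differentiation gives
\begin{equation}\label{boundary}
\cL\log(z_k+\rho)\ge\frac1{z_k+\rho}-M,
\end{equation}
with $M$ independent of $\rho>0$. Hence each $1/z_k$ is integrable under every invariant measure of \eqref{target}. The idea of the next proof is to keep type $0$ rare, and to make the other types track a function of its frequency.

\begin{proof}[Proof of Theorem \ref{law}]
By Theorem \ref{main} and Section \ref{prelim}, it suffices to find $F$ for which all invariant measures of \eqref{target} are close to $\nu$. Put $v_k=z_k/(1-z_0)$ for $k\ge1$. Let $\phi$ be a smooth map from $[0,1]$ to the strictly positive probability vectors in $\R^d$. For constants $A,\Theta>0$, define
$$F_k=\Theta(1-z_0)^2\big(\phi_k(z_0)-v_k\big)\quad(k\ge1),\qquad F_0=-A+\sum_{k\ge1}v_kF_k.$$
These functions are smooth on $\Delta$. The variable $y=\log(z_0/(1-z_0))$ solves
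$$dy=(1-d-A+e^{-y}-d\,e^y)\,dt+dW.$$
Its unique invariant density is proportional to $\exp\{2(1-d-A)y-2e^{-y}-2d\,e^y\}$. Thus the invariant law of $z_0$ has no atoms, does not depend on $\phi$ or $\Theta$, and concentrates at $0$ as $A\to\infty$. Fix a large $A$. Approximate $\nu$ by finitely many interior atoms, realize them by a step function of $z_0$, and smooth that function. This gives $\phi$ such that the law of $(0,\phi(z_0))$ is close to $\nu$.

Take the Lyapunov function $V=-\sum_{k\ge1}\phi_k(z_0)\log v_k$. Then
\begin{align*}
\cL V&=-\Theta(1-z_0)^2|\phi-v|^2+\frac{d-\sum_k\phi_k/v_k}{1-z_0}-\sum_k(\cL\phi_k)\log v_k\\
&\le-\Theta(1-z_0)^2|\phi-v|^2+\frac d{1-z_0}+M.
\end{align*}
Here $M$ is independent of $\Theta$, because $\cL\phi_k$ is bounded independently of $\Theta$ and $\phi_k/v_k$ dominates $|\log v_k|$. Under an invariant measure, It\^o's formula and the integrability of $1/z_k$ give $E[\cL V]=0$. Therefore $E[(1-z_0)^2|\phi-v|^2]=O(1/\Theta)$, uniformly over invariant measures. Taking $\Theta$ large finishes the proof.
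\end{proof}

\subsection{Chaos}

Take $d=2$. Lift each vector field $X$ to the pairs $(z,v)$, where $v$ is a nonzero tangent vector, as $(X(z),DX(z)v)$. The generator $\cL$ then acts on functions of $(z,v)$. Call a smooth function \textbf{logarithmic} if $f(z,cv)=f(z,v)+\log c$ for all $c>0$. For such a function, $f-\log|v|$ and $\cL f$ are bounded.

Lyapunov exponents need not be continuous under perturbation, so positivity will be derived from a differential inequality. The payoffs below consist of three fine shear flows, whose phases are randomized by the noise.

\begin{lemma}\label{stretch}
There exist a smooth $F$ and a logarithmic $f$ with $\cL f\ge1$ everywhere.
\end{lemma}

\begin{proof}
In the interior of $\Delta$, use the coordinates $y=(\log(z_0/z_2),\log(z_1/z_2))$. Then $Z=\partial/\partial y_1$, and a compactly supported field $(X_1,X_2)$ equals $R_F$ with $F=(X_1,X_2,0)$.

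Let $\cL_0=U+\frac12Z^2$ and $V=\sum_i\log(z_i+\rho)$. By \eqref{boundary}, for small $\rho$ we have $\cL_0V\ge1$ outside a compact subset of the interior. Let $\varphi$ be smooth, equal to $1$ on that subset, and compactly supported in the interior. Choose a Riemannian norm $|\cdot|_*$ on $\Delta$ that is Euclidean in $y$ near the support of $\varphi$. For large $M_0$, the logarithmic function $f_0=\log|v|_*+M_0V$ satisfies $\cL_0f_0\ge2-M_1\varphi^2$ for some $M_1$.

Let $n_1,n_2,n_3$ be the unit vectors at angles $10^\circ,70^\circ,130^\circ$. Their first coordinates $\alpha_j$ are nonzero and have distinct absolute values. Let $N_j=(n_j\cdot v)\,n_j^\perp\cdot\nabla_v$, and let $\vartheta_j$ be the angle between $v$ and $n_j$. On the support of $\varphi$,
$$\sum_jN_j^2f_0=\sum_j\frac{d^2}{dt^2}\Big|_{t=0}\log\big|v+t(n_j\cdot v)n_j^\perp\big|=\sum_j\cos^2\vartheta_j\cos2\vartheta_j=\frac34.$$
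Fix $A$ with $\frac34A^2\ge M_1$. For large $k$, define $F$ and a correction $f_1$ by
$$R_F=A\varphi\sum_j\alpha_j\sin(k\,n_j\cdot y)\,n_j^\perp,\qquad f_1=\frac{2A\varphi}k\sum_j\frac{\cos(k\,n_j\cdot y)}{\alpha_j}N_jf_0.$$
The lift of $R_F$ is $kA\varphi\sum_j\alpha_j\cos(k\,n_j\cdot y)N_j+\sum_j\sin(k\,n_j\cdot y)X^j$, where $X^j$ is the lift of $A\varphi\alpha_jn_j^\perp$. In $\cL(f_0+f_1)$, the terms of order $k$ from $R_Ff_0$ and $\frac12Z^2f_1$ cancel. Expanding the products of sines and cosines, and using $n_j^\perp\cdot n_j=0$, gives
$$\cL(f_0+f_1)=\cL_0f_0+A^2\varphi^2\sum_jN_j^2f_0+\mathcal O+O(1/k).$$
Here $\mathcal O$ is a finite sum of terms $H(y,v)\cos(k\,\ell\cdot y+\text{const})$. Each $H$ is smooth, independent of $k$, homogeneous of degree zero in $v$, and vanishes off the support of $\varphi$. Each $\ell$ is one of $n_j$, $n_i+n_j$, or $n_i-n_j$ with $i\ne j$, so its first coordinate $\ell_1$ is nonzero.

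Multiply each term of $\mathcal O$ by $2/(k\ell_1)^2$, and call the sum $f_2$. Then $\cL f_2=-\mathcal O+O(1/k)$. Hence $f=f_0+f_1+f_2$ is logarithmic and satisfies $\cL f\ge2-O(1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
Build the network of Theorem \ref{main} for the payoffs of Lemma \ref{stretch}. The function $\cL f$ depends continuously on $F\in C^1$. So the pairs can be chosen with $\bar\cL f\ge2c$ for some $c>0$.

Let $(v,w')$ be the derivative of a solution $(z,w)$ of \eqref{slowfast} with respect to $z(0)$, in a nonzero direction. Then $w'(0)=0$, and $\hat w=w'/|v|$ satisfies
$$\tfrac d{dt}\hat w=\partial_w\mathcal D\,\hat w+\partial_z\mathcal D\,\frac v{|v|}+O(\e)(1+\|\hat w\|)^2.$$
By contraction, $\hat w$ stays in a fixed ball for small $\e$. In particular, $v$ never vanishes. The enlarged system again has the form \eqref{slowfast}, with $Z$ replaced by its lift. Its slow variables are $(z,v/|v|,\log|v|)$, and its fast variables are $(w,\hat w)$.

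The frozen fast system is triangular and contracting. If $w_z$ is the stationary solution for $w$, then the stationary solution for $\hat w$ is $\partial_zw_z\,v/|v|$. Thus the averaged drift is the lift of $\bar{\mathcal B}$. For large $N$, Lemma \ref{average} gives a function $f_\e$ such that $f_\e-\log|v|$ is bounded and $L_\e f_\e\ge c\e^2$. By Dynkin's formula, almost surely,
$$\log|v(t)|\ge c\e^2t-o(t).$$
Since $z$ is a smooth function of $x$ on $\cK$, this proves the bound on $\|D\Phi_t\|$. It applies to every invariant measure, because $\cK$ carries them all.

Finally, let $x'\in\cK$ differ from $x$ only in the coordinate $z$, and now let $(v,w')$ be the difference of the two solutions. It solves a linear equation whose matrix is the mean of the Jacobian over the segment joining them. So $\hat w$ stays in a fixed ball as before, and this matrix differs from the Jacobian at the first solution by $O(|v|)$. The drift of $f_\e$ is therefore at least $c\e^2-M|v|$. This time $f_\e$ is bounded above, so Dynkin's formula gives
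$$\liminf_{t\to\infty}\frac1t\int_0^t|v(s)|\,ds\ge\frac{c\e^2}M\quad\text{almost surely.}$$
Since $z$ is Lipschitz in $x$ on $\cK$, the last assertion follows for a small enough $\lambda_0$.
\end{proof}

\section{Conclusions}

For a general number of nodes, the behavior of a network at constant mutation rates does not predict its behavior under switching. Symmetric payoffs, nearly uniform mutation, and global stability throughout a prescribed range of rates still allow an approximation of any replicator dynamic or long-run distribution, and they allow chaos. In contrast with the setting of \cite{V}, the two rates need not lie on opposite sides of a bifurcation.

The construction gives no estimate of the number of nodes, and it is tuned to the switching law. It shows what can occur, and makes no claim about typical networks. Two questions remain open here. One is the smallest network in which switching produces chaos. The other is whether the results hold for Equation \eqref{RM} at arbitrary mutation parameters, without the factor $\theta$.

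\begin{thebibliography}{99}

\bibitem{NKN} M. A. Nowak, N. L. Komarova, and P. Niyogi. Evolution of universal grammar. \emph{Science}, 291:114--118, 2001.

\bibitem{OS} R. Olfati-Saber. Evolutionary dynamics of behavior in social networks. In \emph{Proc. 46th IEEE Conference on Decision and Control}, 2007.

\bibitem{KL} N. L. Komarova and S. A. Levin. Eavesdropping and language dynamics. \emph{J. Theoret. Biol.}, 264:104--118, 2010.

\bibitem{PCL} D. Pais, C. H. Caicedo-N\'u\~nez, and N. E. Leonard. Hopf bifurcations and limit cycles in evolutionary network dynamics. \emph{SIAM J. Appl. Dyn. Syst.}, 11:1754--1784, 2012.

\bibitem{V} A. Vlasic. Markovian switching of mutation rates in evolutionary network dynamics. arXiv:2005.00900, 2020.

\bibitem{H} J. Hofbauer. The selection mutation equation. \emph{J. Math. Biol.}, 23:41--53, 1985.

\bibitem{BGK} C. Briat, A. Gupta, and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. \emph{Cell Systems}, 2:15--26, 2016.

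\bibitem{R} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361:57--265, 2002.

\bibitem{AM} R. A. Armstrong and R. McGehee. Competitive exclusion. \emph{Amer. Natur.}, 115:151--170, 1980.

\bibitem{ATOTN} T. Antal, A. Traulsen, H. Ohtsuki, C. E. Tarnita, and M. A. Nowak. Mutation-selection equilibrium in games with multiple strategies. \emph{J. Theoret. Biol.}, 258:614--622, 2009.

\bibitem{Ku} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{BH} P. Baxendale and T. E. Harris. Isotropic stochastic flows. \emph{Ann. Probab.}, 14:1155--1179, 1986.

\bibitem{S} S. Smale. On the differential equations of species in competition. \emph{J. Math. Biol.}, 3:5--7, 1976.

\bibitem{KV} V. Kozlov and S. Vakulenko. On chaos in Lotka--Volterra systems: an analytical approach. \emph{Nonlinearity}, 26:2299--2314, 2013.

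\bibitem{AFP} G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.

\bibitem{MN} W. G. Mitchener and M. A. Nowak. Chaos and language. \emph{Proc. R. Soc. Lond. B}, 271:701--704, 2004.

\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu, and P.-A. Zitt. On the stability of planar randomly switched systems. \emph{Ann. Appl. Probab.}, 24:292--311, 2014.

\bibitem{LMR} S. D. Lawley, J. C. Mattingly, and M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. \emph{Commun. Math. Sci.}, 12:1343--1352, 2014.

\bibitem{BL} M. Bena\"im and C. Lobry. Lotka--Volterra with randomly fluctuating environments or ``how switching between beneficial environments can make survival harder''. \emph{Ann. Appl. Probab.}, 26:3754--3785, 2016.

\bibitem{B} M. Bena\"im. Stochastic persistence. arXiv:1806.08450, 2018.

\bibitem{BBA} J. Bauer, M. Broom, and E. Alonso. The stabilisation of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. arXiv:1905.07839, 2019.

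\bibitem{FH} D. Fudenberg and C. Harris. Evolutionary dynamics with aggregate shocks. \emph{J. Econom. Theory}, 57:420--441, 1992.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\end{thebibliography}

\end{document}
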